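# On Exact Sampling Conditions for Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion asks for a low-rank matrix given a random subset of its entries. For a generic $m\times n$ matrix of rank $d$ to have finitely many completions, two conditions are necessary: at least $d(m+n-d)$ entries must be observed, and every row and column must contain at least $d$ of them. We show that, with high probability, these conditions are also sufficient. The result is exact to a single entry, and it covers matrices with comparable sides and all ranks up to any fixed fraction of the smaller side. We prove the same statement for recovering points in $\mathbb R^d$ from random pairwise distances. This establishes, in exact form, a conjecture of Krivelevich, Lew and Michaeli on the rigidity of random graphs. We also determine, to within one, the largest rank that is uniquely recoverable and the maximum likelihood threshold of a random Gaussian graphical model of sufficiently large logarithmic degree or more.

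## 1 Introduction

Recovering a low-rank matrix from some of its entries is a basic problem in collaborative filtering, kernel learning and multidimensional scaling. An $n\times n$ matrix of rank $d$ has $d(2n-d)$ degrees of freedom, and convex programming recovers incoherent matrices from a polylogarithmic factor more random entries (Candès and Tao, 2010). How much of this excess is needed by *any* method? For fixed rank, the bottleneck is known to be sampling every row and column. For growing rank, replica calculations predict that the parameter count is the threshold to first order (Kabashima et al., 2016). We prove that the parameter count is the threshold with no excess at all, as soon as the rank exceeds a constant multiple of $\log n$. Below that rank, the only other obstruction is a row or column with too few observations. The same proof applies to Euclidean distance matrices.

## 2 Rigidity Perspective

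We treat two models together. Parameters are called *generic* if they are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density.

**Rectangular model.** The unknown is $UV^T$, with generic $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, where $d\le n\le m$. Its entries are the edges of $K=K_{m,n}$. We also write $U,V$ for the column spaces. The tangent space and its dimension are
$$T_d=T(U,V):=U\otimes\mathbb R^n+\mathbb R^m\otimes V,\qquad R_d=d(m+n-d).$$

**Distance model.** The unknowns are the values $\|x_i-x_j\|^2$ for generic $x_1,\dots,x_n\in\mathbb R^d$, where $d<n$. They are indexed by the edges of $K=K_n$. Here
$$T_d=\big\{(\langle x_i-x_j,\dot x_i-\dot x_j\rangle)_{ij}:\dot x_i\in\mathbb R^d\big\},\qquad R_d=dn-\tbinom{d+1}2 .$$

A *mask* is a set $G\subseteq K$ of observed entries, viewed as a graph with minimum degree $\delta_{\min}(G)$. Let $\operatorname{rk}(G)$ be the dimension of the restriction of $T_d$ to $G$. This is the rank function of a matroid. Its *closure* $\operatorname{cl}(G)=\operatorname{cl}_d(G)$ consists of the entries $e$ such that every $Z\in T_d$ vanishing on $G$ also vanishes at $e$. A *circuit* is a minimal dependent set.

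**Definition 1.** A mask $G$ is *$d$-completable* if $\operatorname{cl}_d(G)=K$, or equivalently if $\operatorname{rk}(G)=R_d$.

This is the condition for generic observations on $G$ to have finitely many completions (Singer and Cucuringu, 2010; Király et al., 2015). In the distance model it is called $d$-rigidity (Asimow and Roth, 1978). We use three standard facts.

- **(F1)** Perturbing the parameters of one vertex changes any $d$ of its entries arbitrarily and fixes all entries not at that vertex. Hence every vertex of a circuit has degree at least $d+1$ in it, and a $d$-completable mask has $\delta_{\min}\ge d$.
- **(F2)** Let $K[A]$ be the complete mask on a vertex set $A$ with more than $d$ vertices (on each side, in the rectangular model). Adding a vertex to $A$ raises its rank by $d$. So by (F1), if $K[A]\subseteq\operatorname{cl}(G)$ and $w$ has $d$ neighbours in $A$, then $K[A\cup\{w\}]\subseteq\operatorname{cl}(G)$.
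- **(F3)** We may take $T_d\subseteq T_{d+1}$, so $\operatorname{cl}_{d+1}(G)\subseteq\operatorname{cl}_d(G)$.

Thus $|G|\ge R_d$ and $\delta_{\min}(G)\ge d$ are necessary for recovery. For worst-case masks they are far from sufficient. Our question is: *does a random mask have any other obstruction?*

## 3 Data Generation Process

Let $N=|K|$, and let $v$ be the number of vertices of $K$.

**Assumption 1** *(Uniform Sampling).* A constant $\gamma\in(0,1)$ is fixed. The mask $G$ is uniformly random among subsets of $K$ of size $k\le(1-\gamma)N$. In the rectangular model, $n\le m\le n/\gamma$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, for every sequence of admissible $m$ and $k$. Results for independently sampled entries follow by conditioning on $k$. We write
$$d_*=\max\{d:R_d\le k\}$$
for the largest rank allowed by the parameter count. Assumption 1 implies $d_*\le(1-\gamma)n$.

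**Remark 1.** If $H,H'$ have kernels $U,V$, then $T(U,V)=\{Z:HZH'^T=0\}$. In the distance model, let $P$ have rows $(1,x_i)$. Expanding the inner products shows that $T_d$ consists of the matrices $PQ^T+QP^T$ with zero diagonal. Rescaling the rows of $P$ preserves zero patterns, so we may take $P$ to be a generic $n\times(d+1)$ matrix. This has two consequences.

1. $T_d$ is the space of symmetric zero-diagonal $Z$ with $HZH^T=0$, for a generic $(n-d-1)\times n$ matrix $H$.
2. For disjoint vertex sets $I,J$, the $I\times J$ block of any $Z\in T_d$ lies in a generic rectangular tangent space of rank $d+1$.

## 4 Matrix Recovery Analysis

All proofs are in the appendix.

### 4.1 Finite Recovery

**Theorem 1** *(Exact Sampling Condition).* In either model, under Assumption 1, the following holds w.h.p. simultaneously for all $d\ge1$:
$$G\text{ is }d\text{-completable}\iff k\ge R_d\ \text{ and }\ \delta_{\min}(G)\ge d .$$

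**Analysis.** If $k\ge R_d$, every vertex has expected degree at least $(1+\gamma^2)d$ for large $n$. By Chernoff's bound there is a constant $C_\gamma$ such that the degree condition holds w.h.p. when $d\ge C_\gamma\log n$. In this range, the probability of completability is zero with $R_d-1$ entries and $1-o(1)$ with $R_d$ entries. For example, the threshold for an $n\times n$ matrix of rank $n/2$ is exactly $3n^2/4$ entries.

> For $C_\gamma\log n\le d\le(1-\gamma)n$, exactly $d(m+n-d)$ random entries determine a generic rank-$d$ matrix up to finitely many choices, w.h.p.

### 4.2 Unique Recovery

**Corollary 1** *(Unique Recovery).* Let $d_0=\min\{d_*,\delta_{\min}(G)\}$. W.h.p., generic observations have a unique completion of rank (or dimension) at most $d$ for every $1\le d<d_0$. They have infinitely many for every $d>d_0$.

**Analysis.** Only the rank $d_0$ is left undecided. For a rectangular matrix with $d\ge C_\gamma\log n$, uniqueness costs at most $R_{d+1}-R_d<m+n$ entries beyond the parameter count.

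The maximum likelihood threshold $\operatorname{mlt}(G)$ is the least number of samples for which the maximum likelihood estimator exists almost surely in the centred Gaussian graphical model on $G$.

**Corollary 2** *(Gaussian Graphical Models).* Let $G\subseteq K_n$ satisfy Assumption 1 with $d_*\ge C_\gamma\log n$. Then w.h.p. $\operatorname{mlt}(G)\in\{d_*+1,d_*+2\}$.

### 4.3 Properties of the Closure

Theorem 1 rests on three properties of a mask that has exactly as many entries as there are parameters. In each of them Assumption 1 holds with $k=R_d$, and $\varepsilon>0$ is fixed.

**Proposition 1** *(Small Closures).* If $d\to\infty$, then for a constant $C$ depending only on $\gamma$,
$$\Pr\big(\operatorname{cl}(G)\ne K\text{ and }|\operatorname{cl}(G)\setminus G|\le\varepsilon N\big)\le C\varepsilon+o(1).$$

**Proposition 2** *(Gap at Sublinear Rank).* If $d\to\infty$ and $d=o(n)$, then w.h.p. $|\operatorname{cl}(G)|\le\varepsilon N$ or $|\operatorname{cl}(G)|\ge(1-\varepsilon)N$.

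**Proposition 3** *(Gap at Linear Rank).* If $d/n\to\alpha>0$, then w.h.p. *every* mask $X\supseteq G$ with $|X\setminus G|\ge\varepsilon N$ is $d$-completable. In particular, w.h.p. $|\operatorname{cl}(G)\setminus G|\le\varepsilon N$ or $\operatorname{cl}(G)=K$.

**Analysis.** A mask of size $R_d$ that fails to be completable contains a circuit. In a random mask, a circuit contains a constant fraction of the observations. By exchangeability, a constant fraction of the unobserved entries is then typically determined too. Propositions 2 and 3 show that a closure this large contains almost everything. No extra samples are spent, which is why the threshold is exact.

### 4.4 Connections with existing work

**Matrix completion.** Singer and Cucuringu (2010) and Király et al. (2015) developed the matroid formulation and studied random masks. For fixed rank, sharp thresholds follow from Hamaguchi and Tanigawa (2024) and Garamvölgyi et al. (2025). Pimentel-Alarcón et al. (2016) showed that $O(\max\{d,\log n\})$ entries per row suffice for very tall matrices, with $m\ge d(n-d)$. We know of no earlier proof of the counting threshold for comparable sides and linear rank, even to first order.

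**Rigidity of random graphs.** Lew et al. (2023) proved that minimum degree governs rigidity in fixed dimension. Krivelevich et al. (2025) conjectured that for $pn\gg\log n$, the graph $G(n,p)$ is rigid up to the dimension allowed by its edge count, to first order. Peled and Peleg (2024) proved this for $p=o(n^{-1/2})$ and identified the range in which minimum degree is the obstruction. For denser graphs, the results we know lose a constant factor (Jordán et al., 2025; Krivelevich et al., 2026). Theorem 1 gives the exact dimension whenever $p$ is bounded away from one. The first-order conjecture for $p\to1$ follows by monotonicity.

**Techniques.** Finding a large complete subgraph in the closure and extending it vertex by vertex is the strategy of Lew et al. and of Peled and Peleg. The exchange identity in Proposition 1 is familiar from the analysis of erasure codes (Kudekar et al., 2017). The dual description in Remark 1 underlies the link with tensor codes studied by Brakensiek et al. (2024). Corollary 1 uses the method of Connelly (2005), and Corollary 2 uses bounds of Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024).

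## 5 Conclusion

We showed that 1) random masks are completable exactly when the parameter count and the minimum degree allow it; 2) the same holds for Euclidean distances; and 3) this locates unique recovery and the maximum likelihood threshold to within one. The results concern noiseless identifiability and give no efficient recovery algorithm. We leave open whether $R_d+1$ entries already give uniqueness.

---

# Appendix: Proofs

Constants may depend on $\gamma$, and $n$ is large. We pass to subsequences freely, so we may assume that ratios such as $m/n$ converge. Put $p=k/N$ and $\lambda=pn$. Then $v\le2n/\gamma$, $R_d\le dv$, and all expected degrees lie between $(1-1/n)\lambda$ and $\lambda/\gamma$. If $k\le R_d$ then $\lambda\le2d$, and if $k\ge R_d$ then $\lambda\ge(1+\gamma^2)d$.

An event has probability at most $O(\sqrt k)$ times its probability in the *independent model*, in which each entry is observed independently with probability $p$. This is because that model has exactly $k$ entries with probability $\Omega(k^{-1/2})$.

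## A. Small Closures

**Lemma 1.** For each $\varepsilon>0$ there is $\eta>0$ such that, if $\lambda\to\infty$, then w.h.p. every set of $s\le\eta n$ vertices spans at most $\varepsilon\lambda s$ edges of $G$.

*Proof.* Any $t$ given entries all lie in $G$ with probability at most $p^t$. For small $\eta$, the failure probability is therefore at most
$$\sum_{1\le s\le\eta n}\Big(\frac{ev}{s}\Big)^s\Big(\frac{es}{2\varepsilon n}\Big)^{\varepsilon\lambda s}\le\sum_{s\ge1}\Big(\frac{2e}{\gamma}\,\eta^{\varepsilon\lambda/2-1}\Big)^s=o(1).\qquad\square$$

**Proof of Proposition 1.** By (F1), a circuit on $s$ vertices has more than $ds/2\ge\lambda s/4$ edges. By Lemma 1, w.h.p. every circuit in $G$ has $\Omega(n)$ vertices, and hence at least $cR_d$ edges, where $c=c(\gamma)>0$. Let $\mathcal B$ be the intersection of this event with the event in the proposition.

Choose $e\in G$ uniformly and put $G'=G-e$. On $\mathcal B$, the mask $G$ has $R_d$ entries and rank less than $R_d$, so it contains a circuit. With conditional probability at least $c$, the entry $e$ lies in that circuit. In that case $\operatorname{cl}(G')=\operatorname{cl}(G)$.

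Given $G'$, the entry $e$ is uniform on $K\setminus G'$, which has at least $\gamma N$ elements. Therefore
$$c\Pr(\mathcal B)\le\Pr\big(e\in\operatorname{cl}(G'),\ |\operatorname{cl}(G')\setminus G'|\le\varepsilon N+1\big)\le\frac{\varepsilon N+1}{\gamma N}.\qquad\square$$

## B. A Deterministic Criterion

Let $V\subseteq\mathbb R^n$ have dimension $r$, and let $W=\mathbb R^n/V$. For $S\subseteq[n]$, let $W_S\subseteq W$ be the image of the vectors that vanish on $S$. For a subspace $L\subseteq W$ with preimage $B\supseteq V$, define
$$\phi_S(L)=\dim L-\dim(L\cap W_S)=\dim B|_S-\dim V|_S .$$
This quantity is nondecreasing in $S$. For generic $V$ we have $\dim V|_S=\min\{r,|S|\}$.

Let $X\subseteq[m]\times[n]$ be a mask with row supports $S_1,\dots,S_m$. Call a nonempty set $I$ of rows *$\theta$-expanding* if
$$\mathbb E_{i\in I}\,\phi_{S_i}(L)\ge\theta\dim L\quad\text{for every subspace }L\subseteq W .$$

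**Lemma 2.** Suppose $|S_i|\ge r$ for all $i$, and fix one generic $V$. Remove the rows in uniformly random order. Suppose that, with probability at least $1/2$, the set of remaining rows is $\theta$-expanding before each of the first $\tau$ removals, where $0<\theta\le1$. If $\theta\tau\ge r+\sqrt{\tau\log(2nr)}$, then $X$ is $r$-completable.

*Proof.* For a set $I$ of rows and $j\ge1$, let $\kappa_j(I)$ be the dimension of
$$\Psi=\{\psi\in\operatorname{Hom}(\mathbb R^j,W):\psi(u_i)\in W_{S_i}\text{ for all }i\in I\},$$
where the $u_i\in\mathbb R^j$ are generic jointly with $V$. Put $\kappa_j=0$ for $j\le0$.

It suffices to find $I$ with $\kappa_r(I)=0$. Indeed, let $Z\in T(U,V)$ vanish on $X$, and let $u_i$ be the rows of $U$. Modulo $V$, row $i$ of $Z$ equals $\psi(u_i)$ for a single linear map $\psi$, and $\psi\in\Psi$. So $\psi=0$. Each row of $Z$ then lies in $V$ and has at least $r$ zeros, which forces $Z=0$.

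Take a further generic $u\in\mathbb R^j$ and let $L=\{\psi(u):\psi\in\Psi\}$. The maps in $\Psi$ that kill $u$ solve the same system on $\mathbb R^j/\langle u\rangle$, where the images of the $u_i$ are again generic. Hence
$$\dim L=\kappa_j(I)-\kappa_{j-1}(I).$$
For any $i\notin I$, using $u$ as $u_i$ gives
$$\kappa_j(I\cup\{i\})=\kappa_j(I)-\phi_{S_i}(L).$$

Let $I_t$ be the first $t$ rows removed. Let $\mathcal E_t$ be the event that the complements of $I_0,\dots,I_{t-1}$ are all $\theta$-expanding, and put $a_j(t)=\mathbb E[\kappa_j(I_t)\mathbf 1_{\mathcal E_t}]$. The event $\mathcal E_{t+1}\subseteq\mathcal E_t$ is determined by the first $t$ removals. Averaging over the next row gives
$$a_j(t+1)\le(1-\theta)a_j(t)+\theta a_{j-1}(t),\qquad a_j(0)\le n\max\{j,0\}.$$
By induction and Hoeffding's inequality,
$$a_r(\tau)\le n\,\mathbb E\big(r-\operatorname{Bin}(\tau,\theta)\big)_+\le nr\,(2nr)^{-2}<\tfrac12 .$$
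Since $\Pr(\mathcal E_\tau)\ge1/2$ and $\kappa_r$ is an integer, some outcome has $\kappa_r(I_\tau)=0$. $\square$

## C. Sublinear Rank

**Lemma 3.** Fix $\beta\in(0,1)$. Let $X\subseteq I\times J$ with $|I|,|J|=\Theta(n)$, and let $r=o(n)$. Suppose that:

- every row has at least $r$ entries;
- every column has at least $\beta|I|$ entries;
- every row shares at least $r$ columns with all but at most $\beta|I|/4$ rows.

Then $X$ is $r$-completable.

*Proof.* Let $I'\subseteq I$ omit at most $\beta|I|/4$ rows. Fix $L$ of dimension $\ell$, with preimage $B$, and let $a=\mathbb E_{i\in I'}\phi_{S_i}(L)$. Choose a row of $I'$ whose support $S$ has $\phi_S(L)\le a$.

Choose a set $Q$ of $\ell-\phi_S(L)$ coordinates whose functionals on $B$ are independent modulo those in $S$. If $|S_i\cap S|\ge r$, submodularity gives
$$\phi_{S_i}(L)=\dim B|_{S_i}-r\ge\dim B|_{S_i\cup S}-\dim B|_S\ge|S_i\cap Q|.$$
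Every column lies in at least $\beta|I|/2$ such rows of $I'$. Thus $a\ge(\beta/2)(\ell-a)$, and so $a\ge\beta\ell/3$. Apply Lemma 2 with $\theta=\beta/3$ and $\tau=\lfloor\beta|I|/4\rfloor$. $\square$

**Lemma 4.** In either model, let $d=o(n)$ and $F=\operatorname{cl}_d(F)$. Fix a small $\varepsilon>0$.

(a) There are $t,c>0$, depending only on $\varepsilon$ and $\gamma$, such that $F$ contains a union $\Phi$ of at most $t$ bicliques, with sides of size at least $cn$, satisfying $|F\setminus\Phi|\le\varepsilon N$.

(b) If $|F|\ge(1-\varepsilon)N$, then $F\supseteq K[A]$ for a set $A$ that omits $O(\sqrt\varepsilon\,n)$ vertices.

*Proof.* Put $r=d+1$. By (F3) and Remark 1, if a subset of $F\cap(I\times J)$ is $r$-completable as a rectangular mask on $I\times J$, then $I\times J\subseteq F$.

(a) Start with $\Phi=\emptyset$, and suppose $|F\setminus\Phi|>\varepsilon N$. Apply Szemerédi's regularity lemma to $F\setminus\Phi$, refining the bipartition in the rectangular model. For some $\beta=\beta(\varepsilon,\gamma)>0$, it gives a $(\beta/100)$-regular pair of density at least $2\beta$ with sides of size $\Omega(n)$.

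Delete the vertices whose relative degree in the pair is below $1.5\beta$. By regularity, these are at most a $\beta/100$ fraction of each side. In the remaining pair $I\times J$, all relative degrees are at least $\beta$. Regularity, applied to the neighbourhood of a row, shows that this row shares $\Omega(n)$ columns with all but $\beta|I|/4$ rows.

By Lemma 3, $I\times J\subseteq F$. Adding it to $\Phi$ covers $\Omega(n^2)$ new entries, so the process stops after a bounded number of steps.

(b) Let $A$ consist of the vertices that miss at most $\sqrt\varepsilon\,n$ entries. It omits $O(\sqrt\varepsilon\,n)$ vertices. In the rectangular model, apply Lemma 3 with $\beta=1/2$ to $F\cap K[A]$. In the distance model, apply it across every balanced bipartition of $A$. $\square$

**Proof of Proposition 2.** Fix $\varepsilon'>0$. There are $e^{O(n)}$ unions $\Phi$ of the form given by Lemma 4(a) for $\varepsilon'$.

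Fix one of them, and expose the entries of $G$ in random order. Let $G_j$ be the first $j$ entries, and let $x_j=|\operatorname{cl}(\Phi\cup G_j)|/N$. The next entry raises the rank of $\Phi\cup G_j$ with conditional probability at least $1-x_j$. Since $x_j$ is nondecreasing, Azuma's inequality gives
$$\operatorname{rk}(\Phi\cup G)\ge\operatorname{rk}(\Phi)+(1-x_k-\varepsilon')k\tag{1}$$
except with probability $e^{-\varepsilon'^2k/2}$. As $k/n\to\infty$, w.h.p. (1) holds for all $\Phi$ at once.

Now take the $\Phi$ that belongs to $F=\operatorname{cl}(G)$. Then $x_k=x:=|F|/N$, and the left side of (1) is at most $k$. Hence
$$\operatorname{rk}(\Phi)\le(x+\varepsilon')k\le(x+\varepsilon')dv.$$

Suppose $\Phi$ touches $yv$ vertices. Mark $d$ vertices on each side of each biclique, and join every other touched vertex to $d$ marked neighbours in $\Phi$. These edges are independent by (F1), so $\operatorname{rk}(\Phi)\ge d(yv-2dt)$. Since $d=o(n)$,
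$$y\le x+2\varepsilon'.\tag{2}$$

In the rectangular model, let $y_1,y_2$ be the fractions of rows and columns touched, and put $z=y_1y_2$. Then
$$y-z=\tfrac mv\,y_1(1-y_2)+\tfrac nv\,y_2(1-y_1)\ge\tfrac\gamma2(y_1+y_2-2z)\ge\gamma(\sqrt z-z).$$
In the distance model put $z=y^2$, for which the same lower bound holds.

In both models $x\le|\Phi|/N+\varepsilon'\le z+\varepsilon'$. Together with (2), this gives
$$\gamma(\sqrt z-z)\le3\varepsilon'\qquad\text{and}\qquad|x-z|\le2\varepsilon'.$$
For small enough $\varepsilon'$, it follows that $x\le\varepsilon$ or $x\ge1-\varepsilon$. $\square$

## D. Linear Rank

In this section, fix $\mu>0$, $0<\alpha<\min\{1,\mu\}$ and $\varepsilon>0$. The letter $p$ now denotes the limiting sampling density:
$$p=1-(1-\alpha)(1-\alpha/\mu),\qquad\theta_0:=\frac\alpha\mu=\frac{p-\alpha}{1-\alpha}<1 .$$
A *$p$-random subset* contains each element independently with probability $p$. We first show that surplus entries push the expansion strictly above $\theta_0$ on a block of constant size.

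**Lemma 5.** There is $\sigma\in(0,(1-\theta_0)/2)$ such that the following holds for all sufficiently small $\eta>0$ and all $g\ge g_0(\eta)$. Let $V\subseteq\mathbb R^g$ be generic of dimension $r\in[\alpha g,(\alpha+3\eta)g]$. Let $S\subseteq S^+\subseteq[g]$ be random sets such that $S$ is within total variation distance $\eta$ of a $p$-random subset and $\mathbb E|S^+\setminus S|\ge\varepsilon g/2$. Then, for every $L\subseteq\mathbb R^g/V$,
$$\mathbb E\,\phi_{S^+}(L)\ge(\theta_0+\sigma)\dim L .$$

*Proof.* Let $D=g-r\le(1-\alpha)g$ and $\ell=\dim L$, and let $B$ be the preimage of $L$.

*Case 1: $D-\ell\le\varepsilon g/4$.* We have $\phi_{S^+}(L)\ge|S^+|-(D-\ell)-r$. For $\eta\le\varepsilon/32$, the expectation is at least
$$(p-\alpha-4\eta+\varepsilon/4)g\ge(\theta_0+\varepsilon/8)\ell.$$

*Case 2: $D-\ell>\varepsilon g/4$.* For $0\le j\le D$, let $f(j)$ be the mean of $\phi_A(L)$ over sets $A$ of size $r+j$. Then $f(0)=0$ and $f(D)=\ell$. By submodularity, $f$ is concave.

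Suppose $j>\ell$. The coordinate functionals of $A$ on $B$ are then dependent. Any $r$ of them are independent, so they contain a circuit of rank at least $r$. Since $\dim B=r+\ell$, at most $\ell$ elements of $A$ lower the rank when deleted. Thus
$$f(j)-f(j-1)\le\ell/(r+j).$$

Let $\xi=\min\{\varepsilon/4,\alpha/2,(1-p)/2\}$ and $w=\lfloor\xi g\rfloor$. For $j>D-w$, we have $j>\ell$ and $r+j\ge(1+\alpha/2)D$. So each of the last $w$ increments of $f$ is at most $(1-\alpha/3)\ell/D$. This gives
$$f(D-w)\ge(D-w+\alpha w/3)\,\ell/D.$$
By concavity, for large $g$,
$$f(j)\ge(1+\alpha\xi/4)\,j\ell/D\qquad(0\le j\le D-w).$$

Take $j_0=\lfloor(p-\alpha-4\eta)g\rfloor$. Then $r+j_0\le(p-\eta)g$, so $j_0\le D-w$. Also $j_0/D\ge\theta_0-O(\eta)$. For large $g$, a $p$-random subset has at least $r+j_0$ elements with probability at least $1-\eta$. Hence
$$\mathbb E\,\phi_{S^+}(L)\ge(1-\eta)f(j_0)-\eta\ell\ge\big((1+\alpha\xi/4)\theta_0-O(\eta)\big)\ell .$$

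The two cases prove the lemma with $\sigma=\min\{\varepsilon/8,\ \alpha\xi\theta_0/8,\ (1-\theta_0)/3\}$. $\square$

Call $G\subseteq[m]\times[n]$ *$(g,\delta)$-balanced* if both of the following hold:

- every row has at least $(p-\delta)n$ entries;
- on every set of at most $g+1$ columns, the support of a uniformly random row is within total variation distance $\delta/2$ of a $p$-random subset.

**Lemma 6.** There are $\eta,\delta>0$ and $g$, depending only on $\alpha,\mu,\varepsilon$, with the following property. Let $m=(\mu+o(1))n$, let $G$ be $(g,\delta)$-balanced, and let $X\supseteq G$ satisfy $|X\setminus G|\ge\varepsilon mn$. Then, for large $n$, $X$ is $r$-completable with $r=\lfloor(\alpha+\eta)n\rfloor$.

*Proof.* Take $\sigma$ from Lemma 5 and put $\theta=\theta_0+\sigma/2$. Choose $\eta$ small enough for Lemma 5, and so that
$$\alpha+5\eta<p,\qquad\theta(1-\eta)\mu>\alpha+2\eta.$$
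Next choose an integer $h$, and then $\delta\le\eta$, so that
$$1/h+2\delta\le1-\theta_0-\sigma,\qquad 2\delta h/\eta\le\sigma/2.\tag{3}$$
Finally take $g$ large. Let $S_i$ be the row supports of $X$. Each has at least $r$ elements.

*Step 1: blocks.* Sort the columns by their degree in $X\setminus G$, and deal them cyclically into $\lfloor n/g\rfloor$ blocks. Block $c$ has $g_c\in\{g,g+1\}$ columns. The degree sums of any two blocks differ by at most $m$. So every block contains at least $(\varepsilon g-1)m\ge\frac34\varepsilon g_cm$ entries of $X\setminus G$.

Call a set $I$ of rows *typical* if, on every block $c$, a uniformly random row of $I$ has:

- $G$-support within distance $\delta$ of a $p$-random subset;
- at least $\varepsilon g_c/2$ entries of $X\setminus G$ in expectation.

Remove the rows in random order. By Hoeffding's inequality for sampling without replacement and a union bound, w.h.p. all remaining sets of size at least $\eta m$ are typical. By Lemma 2 with $\tau=\lfloor(1-\eta)m\rfloor$, it suffices to find a generic $V$ for which every typical set is $\theta$-expanding.

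*Step 2: specialization.* For a subspace $B\subseteq\mathbb R^n$, put $z_i(B)=\dim\{y\in B:y|_{S_i}=0\}$. Consider the following property of an $r$-dimensional subspace $V$:
$$\mathbb E_{i\in I}\min\{z_i(B),\ell\}\le(1-\theta)\ell\quad\text{for all typical }I,\text{ all }\ell,\text{ and all }B\supseteq V\text{ of dimension }r+\ell.\tag{4}$$
For generic $V$ we have $z_i(B)=\ell-\phi_{S_i}(B/V)$, so (4) is what we need.

Each $z_i$ is integer-valued and upper semicontinuous, and Grassmannians are compact. Hence the subspaces $V$ that violate (4) form a closed set. Generic subspaces are dense, so it suffices to prove (4) for one $V$ of our choice.

On block $c$, take a generic $V_c\subseteq\mathbb R^{g_c}$ of dimension $r_c=\lceil(\alpha+2\eta)g_c\rceil$. Let $V^+=\bigoplus_cV_c$, and let $V$ be an $r$-dimensional subspace in general position inside $V^+$. Its codimension in $V^+$ is at least $\eta n$. Therefore $V$ contains no nonzero vector with at most $\eta n$ nonzero coordinates.

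Fix a typical $I$ and a subspace $B\supseteq V$ of dimension $r+\ell$. Put $B_0=B\cap V^+$ and $\ell_0=\dim B_0-r$. Let $L_1$ be the image of $B$ in $\bigoplus_cW_c$, where $W_c=\mathbb R^{g_c}/V_c$. Its dimension is $\ell_1=\ell-\ell_0$. Projecting modulo $V^+$ gives
$$z_i(B)\le z_i(B_0)+\dim\Big(L_1\cap\bigoplus_c(W_c)_{S_i\cap c}\Big).\tag{5}$$

*Step 3: the second term of (5).* Order the blocks. Let $L^{(c)}\subseteq W_c$ consist of the $c$-components of those elements of $L_1$ whose earlier components vanish. Then $\sum_c\dim L^{(c)}=\ell_1$. The same filtration bounds the second term by
$$\sum_c\dim\big(L^{(c)}\cap(W_c)_{S_i\cap c}\big).$$
By Lemma 5, its mean over $I$ is at most $(1-\theta_0-\sigma)\ell_1$.

*Step 4: the first term of (5).* Let $Y_i$ be the union of the blocks with $|S_i\cap c|<r_c$. A vector of $V^+$ that vanishes on $S_i$ is supported in $Y_i$. Since $I$ is typical and $g$ is large,
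$$\Pr_{i\in I}(j\in Y_i)\le2\delta\quad\text{for every column }j.\tag{6}$$

Call $i$ *heavy* if $|Y_i|>\eta n/h$. By Markov's inequality and (3), at most a $\sigma/2$ fraction of $I$ is heavy. Let $Z_i=0$ for heavy $i$. For the other rows, let $Z_i$ be the subspace of $B_0$ supported in $Y_i$, so that $z_i(B_0)\le\dim Z_i$.

Any subspace $\Sigma\subseteq\mathbb R^n$ projects injectively onto some set $Q$ of $\dim\Sigma$ coordinates. Then $\dim(Z_i\cap\Sigma)\le|Q\cap Y_i|$, and (6) gives
$$\mathbb E_{i\in I}\dim(Z_i\cap\Sigma)\le2\delta\dim\Sigma .$$

Draw $i_1,\dots,i_h$ independently from $I$. The sum $Z_{i_1}+\dots+Z_{i_h}\subseteq B_0$ is supported on at most $\eta n$ coordinates. It therefore meets $V$ trivially and has dimension at most $\ell_0$. Adding the summands one at a time, with $\Sigma$ the preceding sum, yields
$$\ell_0\ge h\big(\mathbb E_{i\in I}\dim Z_i-2\delta\ell_0\big).$$
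By (3), $\mathbb E_{i\in I}\dim Z_i\le(1-\theta_0-\sigma)\ell_0$.

Heavy rows contribute at most $\sigma\ell/2$ to the left side of (4). By (5), the other rows contribute at most $(1-\theta_0-\sigma)(\ell_0+\ell_1)$. The total is at most $(1-\theta)\ell$, which proves (4). $\square$

**Proof of Proposition 3.** *Rectangular model.* Let $m/n\to\mu$, so that $k/N\to p$. For fixed $g$ and $\delta$, Hoeffding's inequality in the independent model and a union bound show that $G$ is $(g,\delta)$-balanced except with probability $e^{-\Omega(n)}$. Apply Lemma 6 and (F3).

*Distance model.* Here $k/N\to p=1-(1-\alpha)^2$, which is the case $\mu=1$. Take $\eta,\delta,g$ from Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$. Fix $b$ so large that $u=\lceil\sqrt{2b}\rceil$ satisfies $u/b<\eta$.

W.h.p. all degrees of $G$ are $(p+o(1))n$, and on every set of at most $g+1$ vertices the neighbourhood of a random vertex is within $o(1)$ of a $p$-random subset. Fix such a $G$, and any $X$ as in the proposition.

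Partition the vertices at random into $b$ parts whose sizes $n_c$ differ by at most one. By concentration for random partitions, w.h.p. the mask $G$ is $(g,\delta)$-balanced between every two parts, and $X\setminus G$ has density at least $\varepsilon/2$ there. Fix such a partition. By Lemma 6 and (F3), between every two parts $X$ is an $r$-completable rectangular mask, for a common $r=(\alpha+\eta)n/b-O(1)$.

By Remark 1, we must show that for generic $H$ the map $Z\mapsto HZH^T$ is injective on symmetric zero-diagonal matrices vanishing on $X$. This is a maximal-rank condition, so it suffices to exhibit one such $H$ with at most $n-d-1$ rows. Stack the following matrices.

- For each part $c$, take a generic $(n_c-r)\times n_c$ matrix $H_c$, extended by zero outside that part.
- Choose $q_1,\dots,q_b\in\mathbb R^u$ with the matrices $q_cq_c^T$ linearly independent. This is possible because $\binom{u+1}2\ge b$. Let $H_0$ have column $e_a\otimes q_c\in\mathbb R^{\lceil n/b\rceil}\otimes\mathbb R^u$ at the $a$-th vertex of part $c$.

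The number of rows is $(1-\alpha-\eta+u/b+o(1))n<n-d-1$.

Suppose $HZH^T=0$. For $c\ne c'$ we get $H_cZ_{cc'}H_{c'}^T=0$, so rectangular completability gives $Z_{cc'}=0$. Padding the diagonal blocks with zeros, we then have
$$0=H_0ZH_0^T=\sum_cZ_{cc}\otimes q_cq_c^T .$$
Hence every $Z_{cc}$ vanishes as well. $\square$

## E. Proof of Theorem 1

We first control the vertices of low degree. Here again $p=k/N$.

**Lemma 7.** If $\lambda\le\frac12\log n$, then w.h.p. $\delta_{\min}(G)=0$. If $\lambda/\log n$ converges in $[\frac12,\infty]$, there is $\zeta>0$ such that w.h.p. the following holds for all $1\le d\le\min\{d_*,\delta_{\min}(G)\}$: no two vertices of degree less than $d+\zeta\lambda$ are within distance two.

*Proof.* We have $d_*\le(1-\gamma^2/2)\lambda$. If $\lambda/\log n\to\infty$, take $\zeta=\gamma^2/3$. By Chernoff's bound, w.h.p. there are no such vertices.

Now let $\lambda=O(\log n)$. Work in the independent model, fix $d\ge1$, and let $\pi=\max_w\Pr(\deg w<d)$.

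Suppose $\pi\ge n^{-0.9}$. Each entry affects only two degrees, so Finner's (1992) inequality gives
$$\Pr(\delta_{\min}\ge d)\le\prod_w\Pr(\deg w\ge d)^{1/2}\le e^{-n^{0.1}/2}.$$
With $d=1$, this covers the first assertion.

Suppose instead that $\pi<n^{-0.9}$. Consecutive point probabilities satisfy
$$\Pr(\deg w=j)\le\frac{2\lambda}{\gamma j}\Pr(\deg w=j-1).$$
With $J=\lceil\zeta\lambda\rceil$ and $\zeta$ a small constant independent of $d$, it follows that
$$\Pr(\deg w<d+\zeta\lambda)\le\pi\sum_{j=0}^J\frac{(2\lambda/\gamma)^j}{j!}\le\pi\Big(\frac{2e\lambda}{\gamma J}\Big)^J\le n^{-0.8}.$$
Fix two vertices and a path of length at most two between them. After discarding the path and the entry joining the two vertices, their degrees are independent. Each is less than $d+\zeta\lambda$ with probability at most $n^{-0.8}/(1-p)^2$. So the failure probability is
$$O\big(v^2(p+vp^2)n^{-1.6}\big)=n^{-0.6+o(1)}.$$

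There are $O(\log n)$ values of $d$, and returning to the uniform model costs a factor $O(\sqrt k)\le n^{0.5+o(1)}$. The total failure probability is $o(1)$. $\square$

**Proof of Theorem 1.** Necessity was noted in Section 2. For sufficiency, pass to a subsequence on which $d_*/n$ converges and $\lambda/\log n$ converges in $[0,\infty]$. By Lemma 7 we may assume $\lambda\ge\frac12\log n$. Since $\lambda\le2(d_*+1)$, we have $d_*\to\infty$. Let $G_*\subseteq G$ be a uniformly random submask with $R_{d_*}$ entries.

Suppose $d_*/n\to\alpha>0$. Propositions 1 and 3 show that $G_*$ fails to be $d_*$-completable with probability at most $C\varepsilon+o(1)$, for every $\varepsilon>0$. So w.h.p. $G$ is $d$-completable for all $d\le d_*$, by (F3).

Suppose $d_*=o(n)$. Propositions 1 and 2 show in the same way that $|\operatorname{cl}_{d_*}(G_*)|/N\to1$ in probability. Take $\zeta$ from Lemma 7, and take $\eta\le1/2$ from Lemma 1 with $\varepsilon=\zeta/3$. By Lemma 4(b), w.h.p. $\operatorname{cl}_{d_*}(G_*)\supseteq K[A_0]$ for a set $A_0$ omitting at most $\eta n$ vertices. Assume this, together with the conclusions of Lemmas 1 and 7 for $G$.

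Fix $1\le d\le\min\{d_*,\delta_{\min}(G)\}$. By (F3), $K[A_0]\subseteq\operatorname{cl}_d(G)$. Let $A\supseteq A_0$ be maximal with $K[A]\subseteq\operatorname{cl}_d(G)$, and suppose its complement $S$ is nonempty. By (F2), every vertex of $S$ has fewer than $d$ neighbours in $A$.

Call a vertex *low* if its degree is less than $d+\zeta\lambda$.

- A low vertex of $S$ has degree at least $d$, so it has a neighbour in $S$. By Lemma 7, that neighbour is not low.
- A vertex of $S$ that is not low has more than $\zeta\lambda$ neighbours in $S$. By Lemma 7, at most one of them is low.

Thus the vertices of $S$ that are not low form a nonempty set of size $s\le\eta n$. This set spans at least $s(\zeta\lambda-1)/2>\zeta\lambda s/3$ edges, contradicting Lemma 1. Hence $S$ is empty and $\operatorname{cl}_d(G)=K$. $\square$

## F. Proofs of the Corollaries

**Proof of Corollary 1.** By Theorem 1, it suffices to show that $(d+1)$-completability implies generic uniqueness at rank $d$. In the distance model this is known: a $(d+1)$-rigid graph is generically globally rigid in $\mathbb R^d$ (Jordán, 2017).

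For the rectangular model we use a consequence of Connelly (2005, Proposition 3.3). If $f$ is a polynomial map with integer coefficients, $a$ is generic and $f(a')=f(a)$, then the differentials of $f$ at $a$ and $a'$ have the same image.

Apply this to $f(U,V)=(UV^T)|_G$ and a second completion $U'V'^T$. Let $y$ be a column of $V'$, and let $x\in\mathbb R^m$ be generic jointly with $U,V$. The matrix $xy^T$ is in the image of the differential of $(U,V)\mapsto UV^T$ at $(U',V')$. So it agrees on $G$ with some $Z\in T(U,V)$.

The difference $xy^T-Z$ lies in $T(U+\langle x\rangle,V)$, which is contained in a generic tangent space of rank $d+1$. It is therefore zero. Thus $xy^T\in T(U,V)$, and since $x\notin U$, this forces $y\in V$.

Every row of $UV^T-U'V'^T$ now lies in $V$ and has at least $d$ zeros. So the two completions are equal. $\square$

**Proof of Corollary 2.** We use two published bounds.

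- If $G$ is independent in the distance matroid of dimension $d$, then $\operatorname{mlt}(G)\le d+1$ (Uhler, 2012; Gross and Sullivant, 2018).
- If $G$ has at least $d+2$ vertices and is generically globally rigid in $\mathbb R^d$, then $\operatorname{mlt}(G)\ge d+2$ (Bernstein et al., 2024).

Extend $G$ to a uniformly random mask with $R_{d_*+1}$ entries. For $C_\gamma$ large enough, Chernoff's bound and Theorem 1 (with $\gamma/2$ in place of $\gamma$) show that this mask is w.h.p. a basis in dimension $d_*+1$. So $G$ is independent there, and $\operatorname{mlt}(G)\le d_*+2$.

Also $\delta_{\min}(G)\ge d_*$ w.h.p. By Corollary 1, $G$ is then generically globally rigid in $\mathbb R^{d_*-1}$ w.h.p., so $\operatorname{mlt}(G)\ge d_*+1$. $\square$
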